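# Inspection Game with an Informed Defender: Tight Bounds on the Value of Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the defender gains from learning the attack plan in the zero-sum inspection game of Bahamondes and Dahan. The defender has $k$ detectors and the attacker launches $N$ attacks. Each component can be monitored from at most $d$ locations, and the location-specific detection probabilities are at most $p$. For all $N$, $k$ and $p$, we determine the largest possible gain in expected detections, over systems of any size, up to a factor depending only on $d$. For fixed $d\ge2$ and $p$, this gain passes through four regimes as $N$ grows: $N$, $\sqrt{Nk}$, $k^{(d+1)/2}\sqrt{1+\ln(N/k^d)}$, and $k^d$. The attacker can meet the upper bound with a strategy that remains exactly optimal under secrecy. We also prove the bound $O(\sqrt{pNk\ln(2d)})$ with an absolute constant. Together with the trivial bound $N$, it is tight when $p=1$ and $N\le k\sqrt d$.

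## 1. Introduction

### 1.1. Motivation

An infrastructure operator can invest in detectors, and it can invest in intelligence about where attacks will occur. The inspection game of Bahamondes and Dahan [4] describes the first investment. A defender places imperfect detectors with overlapping monitoring sets, an attacker targets several components, and neither sees the other's choice. The attacker's equilibrium strategy is computed as a vector of marginal probabilities and is then implemented by a lottery over attack plans. Under secrecy, all lotteries with the same marginals are equivalent. They are no longer equivalent if the plan can be disclosed.

For the defender, disclosure is very costly. Suppose that $k$ detectors with detection probability $p$ must serve $2k$ disjoint monitoring sets, each containing $N$ components. In equilibrium, they detect $pN/2$ of the $N$ attacks. If their positions are revealed, they detect none.

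The attacker's situation is less clear. Spreading many attacks over the system may be a substitute for randomizing them. On the other hand, an informed defender can search combinatorially many positionings for one that happens to fit the plan. This leads to our research question: *How many additional attacks can the defender detect by learning the attack plan, when the attacker anticipates the disclosure?*

### 1.2. Contributions

We call this quantity the *value of intelligence*. Let $d$ bound the number of locations that monitor a component, and let $p$ bound the detection probabilities. We prove that the worst-case value of intelligence is

$$
\Theta_d\Big(\sum_{j=1}^d p^j\,\Phi_j(N,k)\Big)
$$

for all $N$, $k$ and $p$ (Theorem 2). The hidden constants depend only on $d$, and $\Phi_j$ is given by the following table.

| Number of attacks | $\Phi_j(N,k)$ |
|---|---|
| $N\le k$ | $N$ |
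| $k\le N\le k^j$ | $\sqrt{Nk}$ |
| $k^j\le N\le k^j\exp(k^{j-1}-1)$ | $k^{(j+1)/2}\sqrt{1+\ln(N/k^j)}$ |
| $N\ge k^j\exp(k^{j-1}-1)$ | $k^j$ |

The upper bound follows from a decomposition theorem. Any marginal attack probabilities that sum to $N$ can be implemented by a lottery in which *every* plan performs almost like the marginals against *every* positioning (Theorem 1). One lottery works for all detector budgets and all detection probabilities.

The same lottery gives the bound $O(\sqrt{pNk\ln(2d)})$ with an absolute constant. The logarithm is necessary: for $p=1$ and $N\le k\sqrt d$, the worst-case value of intelligence is $\Theta(\min\{N,\sqrt{Nk\ln(2d)}\})$ (Theorem 3). Theorem 1 is an existence result. For marginals given in binary, a linear-time sampler achieves its square-root bound in expectation (Proposition 1).

## 2. Literature Review

Dahan et al. [14] studied the inspection game with perfect detection. Bahamondes and Dahan solved it for imperfect detection and disjoint monitoring sets [5], and gave exact and approximate algorithms for overlapping sets [4]. The decomposition of marginals used in [4] preserves expected payoffs, but makes no guarantee for individual plans. In a related model with disjoint sets, McCann and Dahan [21] identified a case in which a deterministic attack is optimal.

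Information leakage has been studied in matrix games by Alon et al. [1] and in Lotto games by Brethouwer et al. [13]. Xu et al. [24] showed that the implementation of a *defender's* marginals matters under leakage. Bertsimas et al. [11] compared pure and randomized strategies in network interdiction. We are not aware of earlier bounds on the value of intelligence in the inspection game.

General tools do give upper bounds. Sampling with a union bound, as in Althöfer [2] and Lipton and Young [19], yields $O(\sqrt{Nk\ln(en/k)})$ for $n$ locations. The VC-dimension bound for unions of Blumer et al. [12], combined with Talagrand's estimates [23], yields $O(\sqrt{Nk\ln(2k)\ln(2d)})$. The theorem of Beck and Fiala [10], combined with inclusion–exclusion, yields $O_d(k^d)$. We remove the factor $\sqrt{\ln(2k)}$, identify the intermediate regime and the dependence on $p$, and prove matching lower bounds.

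Our decomposition is also related to sparsification. Bansal et al. [8] constructed additive hypergraph sparsifiers whose size is linear in the number of vertices. Bao et al. [9] studied reweighted, multiplicative sparsifiers of submodular functions under cardinality constraints. Avila et al. [3] studied the discrepancy of sparse coverage functions, where the covering items are colored rather than the covered elements. Our proof combines bitwise rounding (Lovász et al. [20], Doerr [15]) with the random walks of Bansal and Garg [7] and Bansal [6], and adapts their energy argument.

The expression $k^{(j+1)/2}\sqrt{\ln(\cdot)}$ is known from hypergraph discrepancy. Erdős and Spencer [17] found the exponent. Kang et al. [18] proved that every $j$-uniform hypergraph on $n$ vertices has a set of at most $k$ vertices with absolute discrepancy $\Omega_j(k^{(j+1)/2}\sqrt{\ln(n/k)})$, for $k$ at least of order $\ln n$. Our lower bound is inspired by these arguments and by Erdős's theorem on complete multipartite subhypergraphs [16]. It does not follow from them, because the deviation must favor the defender and is measured from the value of a game.

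**Outline.** Section 3 defines the model, and Section 4 collects preliminary results. Section 5 constructs attack strategies that withstand disclosure. Section 6 gives the tight bounds, and Section 7 concludes. All proofs are in the appendix.

## 3. Model Description

A system has a set $\mathcal V$ of $n$ locations and a set $\mathcal E$ of $m$ components. A detector at $v$ monitors the components in $\mathcal C_v\subseteq\mathcal E$ and has detection probability $p_v\in(0,1]$. We write $\mathcal V_e=\{v:e\in\mathcal C_v\}$.

In the game $\Gamma$ of [4], the defender chooses a positioning $S\subseteq\mathcal V$ with $|S|\le k$. The attacker chooses a plan $T\subseteq\mathcal E$ with $|T|\le N$. The budgets $k\le n$ and $N\le m$ are denoted $r_{\rm D}$ and $r_{\rm A}$ in [4]. The attacker maximizes, and the defender minimizes, the expected number of undetected attacks

$$
u(S,T)=\sum_{e\in T}u(S,e),\qquad u(S,e)=\prod_{v\in S\cap\mathcal V_e}(1-p_v).
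$$

The marginals of mixed attack strategies form the polytope $\Theta_{\rm A}=\{\rho\in[0,1]^{\mathcal E}:\sum_e\rho_e\le N\}$ [4, Lemma 2]. Let $U(S,\rho)=\sum_e\rho_e\,u(S,e)$. The values of the game with a secret plan and with a disclosed plan are, respectively,

$$
\operatorname{val}(\Gamma)=\max_{\rho\in\Theta_{\rm A}}\min_{|S|\le k}U(S,\rho),\qquad
\operatorname{val}^\circ(\Gamma)=\max_{|T|\le N}\min_{|S|\le k}u(S,T).
$$

By monotonicity, both maxima are attained with the full budget $N$. The *value of intelligence* is

$$
I(\Gamma)=\operatorname{val}(\Gamma)-\operatorname{val}^\circ(\Gamma).
$$

It also bounds the value of any partial or noisy information about the plan, since the attacker can always secure $\operatorname{val}^\circ(\Gamma)$.

We let $I(N,k,d,p)$ be the supremum of $I(\Gamma)$ over all games with budgets $N$ and $k$ in which $|\mathcal V_e|\le d$ for every $e$ and $p_v\le p$ for every $v$. The size of the system is unrestricted.

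## 4. Preliminaries

The symbols $c,C$ denote positive absolute constants, which may change between occurrences. Subscripts indicate dependence on a parameter.

Let $\phi(x)=x$ for $0\le x\le1$, and $\phi(x)=1+\ln x$ for $x\ge1$. The table in Section 1.2 describes the function

$$
\Phi_j(N,k)=\min\Big\{N,\;k^j,\;\sqrt{k^{j+1}\phi(N/k^j)}\Big\}.
$$

Since $\phi$ is concave and increasing with $\phi(0)=0$, this function is nondecreasing in $N$, $k$ and $j$. Moreover, $\Phi_j(N,k)\le\min\{N,\sqrt{Nk}\}$, with equality when $N\le k^j$.

We start with two elementary properties.

**Lemma 1.** *The quantity $I(N,k,d,p)$ is nondecreasing in $N$, and it is at least $p\min\{N,k\}=p\,\Phi_1(N,k)$.*

We use two published results. The first is a special case of [6, Theorem 2.5].

**Lemma 2 (Bansal and Garg [7]).** *For every subspace $H\subseteq\mathbb R^r$ of dimension at most $r/2$, there is a nonzero positive semidefinite matrix $\Sigma$ with $\Sigma H=\{0\}$ and $\Sigma\preceq4\operatorname{diag}(\Sigma)$.*

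The second is Khintchine's inequality with Szarek's constant [22]: for independent uniform signs, $\mathbb E|\sum_i\pm a_i|\ge\|a\|_2/\sqrt2$. Suppose that the joint law of $\xi_1,\dots,\xi_K$ is unchanged when any one of them changes sign. Then Khintchine's inequality and Cauchy–Schwarz give

$$
\mathbb E\Big|\sum_{i=1}^K\xi_i\Big|\ge\frac1{\sqrt{2K}}\sum_{i=1}^K\mathbb E|\xi_i|.\tag{1}
$$

## 5. Attack Strategies That Withstand Disclosure

Our first result implements given marginals using only plans that are individually safe.

**Theorem 1.** *Suppose that $|\mathcal V_e|\le d$ for every $e$, and let $\rho\in[0,1]^{\mathcal E}$ satisfy $\sum_e\rho_e=N$. There is a distribution with marginals $\rho$, supported on at most $m$ plans of size $N$, with the following property. For every plan $T$ in its support, every nonempty $S\subseteq\mathcal V$, every $p\in(0,1]$, and all detection probabilities $p_v\le p$,*

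$$
|u(S,T)-U(S,\rho)|\le\min\Big\{C\sqrt{pN|S|\ln(2d)},\;\;C_d\sum_{j=1}^dp^j\Phi_j(N,|S|)\Big\}.\tag{2}
$$

When $\rho$ is optimal, this distribution is an equilibrium attack strategy. Yet each of its plans, even after disclosure, secures the value of the game up to the bound (2) with $|S|=k$. The attacker therefore obtains this protection at no cost in the secret game.

The proof rounds $\rho$ one binary digit at a time, using coordinated signs. For the first bound in (2), independent signs suffice, as in Algorithm 1. This is bitwise randomized rounding in the style of [15].

> **Algorithm 1: Sampling an attack plan**
>
> **Input:** $\rho\in[0,1]^{\mathcal E}$ with $\sum_e\rho_e=N$ and entries in $2^{-L}\mathbb Z$.
>
> For $t=L,L-1,\dots,1$:
> 1. Split the components whose current value is an odd multiple of $2^{-t}$ into pairs.
> 2. Independently in each pair, add $2^{-t}$ to a uniformly chosen member and subtract $2^{-t}$ from the other.
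>
> **Return** the set $T$ of components with value $1$.

**Proposition 1.** *Suppose that $|\mathcal V_e|\le d$ for every $e$ and $p_v\le p$ for every $v$. Algorithm 1 uses $O(mL)$ operations and returns a plan of size $N$ with marginals $\rho$ such that*

$$
\mathbb E\max_{|S|\le k}|u(S,T)-U(S,\rho)|\le C\sqrt{pNk\ln(2d)}.
$$

The sampler never reads the monitoring sets. It can be applied to approximate equilibrium marginals, such as those computed in [4], once they are written in this form.

## 6. Worst-Case Value of Intelligence

We now show that the second bound in Theorem 1 has the correct order for all $N$, $k$ and $p$.

**Theorem 2.** *For every $d\ge1$, there are constants $c_d,C_d>0$ such that, for all integers $N,k\ge1$ and all $p\in(0,1]$,*

$$
c_d\sum_{j=1}^dp^j\Phi_j(N,k)\le I(N,k,d,p)\le C_d\sum_{j=1}^dp^j\Phi_j(N,k).
$$

The $j$-th term measures what the defender gains by exploiting interactions among $j$ detectors. For fixed $d$ and $p$, the last term determines the order, which gives the four regimes in the abstract.

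Overlap thus changes the value of intelligence substantially. For $N\ge k$, disjoint monitoring sets give order $pk$. With $d=2$ and fixed $p$, the order reaches $k^{3/2}$ at $N=k^2$, and it saturates at $k^2$ only when $N$ is exponential in $k$. For weak detectors with $p\le1/k$, the first term determines the order for every fixed $d$.

The lower bound requires an instance in which an optimal fractional attack has many best responses, while every integral plan is vulnerable to one of them. We place strong and weak locations in common groups, with detection probabilities in ratio two. Attacking through strong locations with half the probability balances each group exactly. No integral plan can reproduce this balance, and the defender accumulates the resulting imbalances.

The constants in Theorem 2 depend on $d$. The next result tracks that dependence.

**Theorem 3.** *For all $N,k,d\ge1$ and $p\in(0,1]$, we have $I(N,k,d,p)\le\min\{N,\,C\sqrt{pNk\ln(2d)}\}$. If $N\le k\sqrt d$, then*

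$$
I(N,k,d,1)\ge c\min\big\{N,\sqrt{Nk\ln(2d)}\big\}.
$$

Hence intelligence raises the *fraction* of detected attacks by $O(\sqrt{pk\ln(2d)/N})$, however large the system is. In the example of Section 1.1, by contrast, disclosing the defender's action changes this fraction by $p/2$ for every $N$.

## 7. Conclusion

We determined the worst-case value of intelligence in the inspection game, up to factors depending only on the overlap $d$. An attacker with many attacks per detector loses only a small fraction of them to disclosure, and can obtain this protection without leaving equilibrium.

Several questions remain. Our constants $c_d$ and $C_d$ are far apart, and we obtain the sharp dependence on $d$ only for $p=1$ and $N\le k\sqrt d$. The lower-bound instances for $j\ge2$ use three distinct detection probabilities, and we do not settle the homogeneous case. Finally, we have not given an efficient sampler for the second bound in (2).

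## Appendix: Proofs of Statements

### Proof of Lemma 1

Add to a game one component, monitored only by a new location with detection probability $\eta$, and raise $N$ by one. At $\eta=0$, the attacker may as well attack the new component with certainty, so both values increase by exactly one. Each value is within $\eta$ of its value at $\eta=0$. Letting $\eta\to0$ proves monotonicity.

Next, take $n$ locations with detection probability $p$, each monitoring one private component. Uniform marginals give $\operatorname{val}\ge N(1-pk/n)$, whereas $\operatorname{val}^\circ=N-p\min\{N,k\}$. Let $n\to\infty$. ∎

### Lemmas for Theorem 1

We say that $Y$ has *scale* $\sigma$ if $\mathbb Ee^{\lambda Y}\le e^{64\sigma^2\lambda^2}$ for all real $\lambda$. In that case, $\Pr(|Y|>16\sigma\sqrt\theta)\le2e^{-\theta}$ for $\theta>0$.

**Lemma 3.** *Let $B$ be a $\{-1,0,1\}$-matrix with at most $\Delta\ge1$ nonzero entries per column. There is a random sign vector $\xi$ such that:*

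*(a) $\|B\xi\|_\infty\le4\Delta$ almost surely;*

*(b) $w^\top B\xi$ has scale $\Delta\sqrt K$ for every $w$ with $\|w\|_\infty\le1$ and at most $K$ nonzero entries;*

*(c) $w^\top\xi$ has scale $\sqrt K$ for every $w$ with $\|w\|_\infty\le1$ and at most $K$ nonzero entries.*

*Proof.* Start from $x=0$. Call a coordinate *alive* if $|x_i|<1$. Call a row *large* if it has more than $2\Delta$ nonzero entries in alive columns, and *small* otherwise. There are fewer than half as many large rows as alive coordinates.

Apply Lemma 2 to the span of the large rows, restricted to the alive coordinates. Move these coordinates as a driftless Brownian motion with covariance $\Sigma$ until one of them reaches $\pm1$. This happens in finite time almost surely. Repeat until no coordinate is alive, and let $\xi$ be the final vector.

A row of $Bx$ stays at zero while it is large. Afterwards, at most $2\Delta$ of its coordinates move, each by at most $2$. This proves (a).

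For (b), first suppose that $|\lambda|\le1/(16\Delta)$. Put $\kappa=8\Delta\lambda^2$, so that $2\kappa\le|\lambda|$. Define $Q_r=2\Delta$ while row $r$ is large, and $Q_r=\sum_{i:B_{ri}\ne0}(1-x_i^2)$ once it is small. Then $0\le Q_r\le2\Delta$, and $Q_r$ can only jump downward. Let

$$
Z=\lambda w^\top Bx+\kappa\sum_{r:\,w_r\ne0}Q_r.
$$

Within a phase, let $n_i\le\Delta$ count the small rows $r$ with $w_rB_{ri}\ne0$. Itô's formula gives

$$
dZ=\alpha^\top dx-\kappa\sum_in_i\Sigma_{ii}\,dt,\qquad|\alpha_i|\le(|\lambda|+2\kappa)n_i\le2|\lambda|n_i.
$$

Furthermore,

$$
\tfrac12\alpha^\top\Sigma\alpha\le2\sum_i\alpha_i^2\Sigma_{ii}\le\kappa\sum_in_i\Sigma_{ii}.
$$

Thus $e^Z$ is a bounded supermartingale, and $\mathbb Ee^{\lambda w^\top B\xi}\le e^{2\Delta\kappa K}=e^{16\Delta^2K\lambda^2}$. If $|\lambda|>1/(16\Delta)$, then (a) gives $|\lambda w^\top B\xi|\le4\Delta K|\lambda|\le64\Delta^2K\lambda^2$. This proves (b).

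For (c), analyze the same walk in the same way with the identity matrix, all of whose rows are small, and $\Delta=1$. ∎

For $\delta\in\mathbb R^{\mathcal E}$ and $1\le j\le d$, define

$$
X_0^\delta(S)=\sum_e\delta_e\mathbf 1[S\cap\mathcal V_e\ne\emptyset],\qquad
X_j^\delta(S)=\sum_e\delta_e\binom{|S\cap\mathcal V_e|}{j}.
$$

**Lemma 4.** *Let $A\subseteq\mathcal E$ be split into pairs, with $|A|\le N'$. There is a random vector $\chi$, zero outside $A$ and equal to $(1,-1)$ or $(-1,1)$ on each pair, with the following property. For every $\zeta\ge1$, with probability at least $1-5e^{-4\zeta}$, all sets $S$ of all sizes $s\ge1$ satisfy*

$$
|X_0^\chi(S)|\le C\sqrt{\zeta N's\ln(2d)},\tag{3}
$$

$$
|X_j^\chi(S)|\le C_d\min\Big\{s^j,\sqrt{\zeta s^{j+1}\phi(N'/s^j)}\Big\}\qquad(1\le j\le d).\tag{4}
$$

*The statement for (3) also holds when the pairs are oriented independently and uniformly.*

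*Proof.* Give $B$ a row for each nonempty $J\subseteq\mathcal V$ and a column for each pair $(e,e')$, with entry $\mathbf 1[J\subseteq\mathcal V_e]-\mathbf 1[J\subseteq\mathcal V_{e'}]$. Apply Lemma 3 with $\Delta=2^{d+1}$, and set $\chi_e=-\chi_{e'}=\xi_{(e,e')}$. For $j\ge1$,

$$
X_j^\chi(S)=\sum_{J\subseteq S,\,|J|=j}(B\xi)_J.
$$

Part (a) of Lemma 3 therefore gives the bound $C_ds^j$.

For the other bounds, fix $s$ and $j$. Put $K=N'$ if $j=0$, and $K=\min\{N',s^j\}$ otherwise. Below, implicit constants are absolute for $j=0$ and depend on $d$ otherwise. By parts (b) and (c), $X_j^\chi(S)$ has scale $O(\sqrt K)$ whenever $|S|\le s$.

Order the locations by decreasing $|\mathcal C_v\cap A|$. The location of rank $r$ monitors at most $dN'/r$ components of $A$. Let $S^{(i)}$ be the part of $S$ among the first $2^is$ locations. As $S$ ranges over sets of size at most $s$, there are at most $(e2^i)^s\le e^{s(i+1)}$ possible sets $S^{(i)}$.

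For $i\ge1$, the increment $X_j^\chi(S^{(i)})-X_j^\chi(S^{(i-1)})$ is determined by $S^{(i)}$. It involves only components monitored from $S^{(i)}\setminus S^{(i-1)}$, and there are at most $2^{1-i}dN'$ of these in $A$. Their coefficients lie in $[0,1]$ for $j=0$, and in $[0,2^d]$ otherwise. By part (c), the increment has scale $O(\sqrt{2^{-i}dN'})$.

Apply the tail bound to all the values $X_j^\chi(S^{(i)})$ and all the increments, with $\theta=5\zeta s(i+1)(j+1)$. The total failure probability is at most

$$
4\sum_{s\ge1}\sum_{i,j\ge0}e^{-4\zeta(s+i+j)}\le5e^{-4\zeta}.
$$

Outside the failure event, start at $i_0=\lceil\log_2(dN'/K)\rceil$ and add the increments. This gives

$$
|X_j^\chi(S)|=O\Big(\sqrt{\zeta sK(i_0+1)}+\sum_{i>i_0}\sqrt{\zeta s(i+1)2^{i_0-i}K}\Big)=O\big(\sqrt{\zeta sK(i_0+1)}\big).
$$

For $j=0$, this is (3). For $j\ge1$, the identity $K(1+\ln(N'/K))=s^j\phi(N'/s^j)$ gives (4). The proof of (3) used only part (c), which also holds for independent signs. ∎

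### Proof of Theorem 1

First suppose that the entries of $\rho$ lie in $2^{-L}\mathbb Z$. For $t=L,\dots,1$, let $A$ be the set of components whose current value is an odd multiple of $2^{-t}$. The values sum to $N$, so $|A|$ is even and at most $2^tN$.

Fix an outcome $\chi$ satisfying (3) and (4) with $N'=2^tN$ and $\zeta=1$. Add either $2^{-t}\chi$ or $-2^{-t}\chi$ to the current vector, with equal probability. This keeps the vector in $[0,1]^{\mathcal E}$, preserves its sum and its expectation, and makes every entry a multiple of $2^{1-t}$. The final vector is $\mathbf 1_T$ for a random plan $T$ of size $N$ with marginals $\rho$.

Let $\delta=\mathbf 1_T-\rho$. Sum (3) and (4) over $t$ with weights $2^{-t}$, using $\phi(2^tx)\le2^t\phi(x)$. We also have $|X_j^\delta(S)|\le2^dN$ directly. Hence, for every nonempty $S$,

$$
|X_0^\delta(S)|\le C\sqrt{N|S|\ln(2d)},\qquad|X_j^\delta(S)|\le C_d\Phi_j(N,|S|).
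$$

Now fix $S$ and the detection probabilities. Form $S'$ by keeping each $v\in S$ independently with probability $p_v$. Form $S''$ in the same way with probability $p_v/p$. Then

$$
u(S,e)=\Pr(S'\cap\mathcal V_e=\emptyset)=\mathbb E(1-p)^{|S''\cap\mathcal V_e|}.
$$

Since $\sum_e\delta_e=0$, it follows that

$$
u(S,T)-U(S,\rho)=-\mathbb E_{S'}X_0^\delta(S')=\sum_{j=1}^d(-p)^j\,\mathbb E_{S''}X_j^\delta(S'').\tag{5}
$$

The first expression and $\mathbb E\sqrt{|S'|}\le\sqrt{p|S|}$ give the first bound in (2). The second expression and the monotonicity of $\Phi_j$ give the second bound.

For general $\rho$, approximate it by dyadic vectors in $[0,1]^{\mathcal E}$ with sum $N$, and pass to a convergent subsequence of the distributions. Each plan in the support of the limit satisfies (2) by continuity. All plans lie in an affine space of dimension $m-1$, so Carathéodory's theorem reduces the support to at most $m$ plans. ∎

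### Proof of Proposition 1

The size and the marginals are as in the preceding proof, and each stage takes $O(m)$ operations. Let $\chi$ be the sign vector used at stage $t$. Conditionally on the earlier stages, integrating the tail bound for (3) gives

$$
\mathbb E\max_{S\ne\emptyset}\frac{|X_0^\chi(S)|}{\sqrt{|S|}}\le C\sqrt{2^tN\ln(2d)}.
$$

Sum over $t$ with weights $2^{-t}$, and apply the first identity in (5). ∎

### Lemmas for Theorem 2

We construct a game that produces the $j$-th term of the lower bound. Fix $j\ge2$ and $k\ge j$, and put

$$
\ell=j-1,\qquad s=\lfloor k/j\rfloor,\qquad h=k-\ell s.
$$

Then $s\le h\le\min\{js,k\}$. Choose an integer $1\le D\le s$ and an even integer $b\ge40j$. Set

$$
q=hb,\quad W=Dbq^{\ell-1},\quad M=6j^2W,\quad M'=(\ell-1)W/q,\quad R=jbW.
$$

All of these are integers. A parameter $\varepsilon\in[p/(10j),\,p/(4j)]$ will be chosen in Lemma 5.

*Locations.* There are $h$ *groups* $G_0,\dots,G_{h-1}$ of $b$ locations each. Half of each group is *strong*, with weight $\omega_v=1$. The other half is *weak*, with weight $\omega_v=2$. We set $p_v=\varepsilon/\omega_v$, and write $\Omega=3b/2$ for the total weight of a group. There are also $\ell$ *layers*, each consisting of $q$ locations labeled $0,\dots,q-1$, with detection probability $p$.

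A *cell* $a=(a_1,\dots,a_\ell)$ specifies one location in each layer. We write $g\sim a$ if $(g-a_1)\bmod h<D$. Each cell is adjacent to $D$ groups, and each group is adjacent to $W$ cells.

*Components.* There are three kinds.

- **Probes.** For every $g\sim a$ and $v\in G_g$, there is a component $(v,a)$ monitored by $v,a_1,\dots,a_\ell$. There are $qW$ probes.
- **Group anchors.** Each group location $v$ has $M\omega_v^2$ private components. Each pair $\{v,v'\}$ within a group has $M\omega_v\omega_{v'}$ components monitored by exactly that pair.
- **Layer anchors.** Each layer location has $R$ private components. Each pair within a layer has $M'$ components monitored by exactly that pair.

Every component is monitored from at most $j$ locations. Let $\rho_e=1$ on anchors, and $\rho_{(v,a)}=\omega_v/2$ on probes. The attack budget is the integer $N_0=\sum_e\rho_e$, which equals the number of anchors plus $\frac34qW$. Counting components gives

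$$
N_0\le hM\Omega^2+\ell M'q^2/2+\ell qR+qW\le16j^2Dk^\ell b^{j+1}.\tag{6}
$$

Call a positioning *regular* if it has one detector in each group and $s$ detectors in each layer. It then uses exactly $k$ detectors.

**Lemma 5.** *For a suitable $\varepsilon\in[p/(10j),\,p/(4j)]$, the function $U(S,\rho)$ takes a common value $U_0$ on regular positionings, and $U(S,\rho)\ge U_0$ whenever $|S|\le k$. Thus the value of the game is at least $U_0$.*

*Proof.* Let $\nu_g$ and $\mu_i$ be the numbers of detectors in group $g$ and in layer $i$. Define

$$
W_g=\sum_{a\sim g}\prod_{i=1}^\ell(1-p\mathbf 1[a_i\in S]).
$$

Then $(1-p)^\ell W\le W_g\le W$ and $\sum_gW_g=D\prod_i(q-p\mu_i)$.

Because $\omega_vp_v=\varepsilon$, the probes contribute $\frac12\sum_g(\Omega-\varepsilon\nu_g)W_g$ to $U(S,\rho)$. The anchors of group $g$ contribute a constant plus $M(-\varepsilon\Omega\nu_g+\varepsilon^2\binom{\nu_g}2)$. Therefore, up to an additive constant, $U(S,\rho)$ equals

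$$
\psi(\mu)+\sum_g(\nu_g-1)\Big[\tfrac12M\varepsilon^2\nu_g-M\varepsilon\Omega-\tfrac12\varepsilon W_g\Big],
$$

where

$$
\psi(\mu)=\frac{\Omega-\varepsilon}2D\prod_i(q-p\mu_i)+\sum_i\Big[\tfrac12M'p^2\mu_i(\mu_i-1)-p\big(R+M'(q-1)\big)\mu_i\Big].
$$

In particular, $U(S,\rho)$ is constant on regular positionings.

On $[0,q]^\ell$, the Hessian of $\psi$ has diagonal entries $(\ell-1)p^2W/q$ and off-diagonal entries in $[0,p^2W/q]$. It is diagonally dominant, so $\psi$ is convex. At $(s,\dots,s)$, every partial derivative of $\psi$ equals $-p\Lambda$, where

$$
\Lambda=R+\frac{\Omega-\varepsilon}2D(q-ps)^{\ell-1}+M'\big(q-1-p(s-\tfrac12)\big)\in[jbW,\,2jbW].
$$

Choose $\varepsilon$ so that

$$
\varepsilon\big(M\Omega+\tfrac12(1-p)^\ell W\big)=p\Lambda.
$$

The factor in parentheses lies in $[9j^2bW,10j^2bW]$, so a solution exists in the stated interval by continuity. Convexity of $\psi$ now gives

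$$
U(S,\rho)-U_0\ge p\Lambda(k-|S|)+\frac\varepsilon2\sum_g(\nu_g-1)\Big[M\varepsilon\nu_g-\big(W_g-(1-p)^\ell W\big)\Big].
$$

Terms with $\nu_g\le1$ are nonnegative. So are terms with $\nu_g\ge2$, because $2M\varepsilon\ge\ell pW\ge W_g-(1-p)^\ell W$. ∎

For the remaining lemmas, fix a plan $T$ of size $N_0$. Let $T'$ be its set of probes. Let $O_G$ and $O_L$ be the sets of group anchors and layer anchors that it omits. Then

$$
|T'|=\tfrac34qW+|O_G|+|O_L|.\tag{7}
$$

A *selection* $z$ consists of one location $z_g$ from each group. For a selection $z$ and vectors $x^1,\dots,x^\ell\in\mathbb R^q$ indexed by the layers, define

$$
F(z,x)=U_1-\sum_{(v,a)\in T'}(1-p_v\mathbf 1[v\in z])\prod_i(1-px^i_{a_i})+\sum_{e\in O_L}\Big(1-p\sum_{v\in\mathcal V_e}x_v\Big).
$$

Here $U_1=\frac12(\Omega-\varepsilon)D(q-ps)^\ell$ is the contribution of the probes to $U_0$. The function $F$ is affine in each $x^i$.

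We identify a regular positioning with its selection and its $\ell$ incidence vectors. Let $\mathbb EF$ be the mean of $F$ over a uniform regular positioning, and let $\bar F=F-\mathbb EF$.

We will fill the layers one at a time, while keeping a short list of candidates. Draw two independent uniform selections $z,z'$. For $0\le r\le\ell$, an *$r$-list* of length $K$ is a random sequence $\pi_1,\dots,\pi_K$ with the following properties.

- Each entry consists of a selection and an $s$-subset of each of the first $r$ layers.
- Each entry, considered alone, is uniformly distributed over all such objects.
- Each entry uses $z_g$ or $z'_g$ in every group $g$.

For $w=(a_{r+1},\dots,a_\ell)$, let $\bar F(\pi,w)$ denote $\bar F$ evaluated at the entry $\pi$, with $x^i=s\mathbf 1_{\{a_i\}}$ for $i>r$. The *score* of the list is

$$
\mathbb E\max_{\kappa\le K}\bar F(\pi_\kappa,w),
$$

where $w$ is uniform and independent of the list. Since $F$ is affine in each layer, $\mathbb E\bar F(\pi_\kappa,w)=0$ for every $\kappa$.

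**Lemma 6.** *The score of any $\ell$-list is at most $U_0-\min_{|S|\le k}u(S,T)$.*

*Proof.* Put $y=ps/q\in[p/(jb),\,p/b]$ and $\gamma=(1-\varepsilon/b)(1-y)^\ell$.

Under a uniform regular positioning, a probe at a strong location has mean undetection probability $\gamma$. A probe at a weak location has a larger mean and has $\rho_e=1$. By (7), the first two terms of $F$ therefore have total mean at least

$$
\gamma\sum_{e\text{ probe}}(\rho_e-\mathbf 1[e\in T])=-\gamma(|O_G|+|O_L|).
$$

A private layer anchor in $O_L$ contributes $1-y\ge\gamma$ to $\mathbb EF$. A pair anchor in $O_L$, which can exist only if $\ell\ge2$, contributes $1-2y$. This is also at least $\gamma$, since

$$
(\varepsilon/b)(1-y)^2\ge p/(40jb)\ge y^2.
$$

Hence $\mathbb EF\ge-\gamma|O_G|$.

For every entry $S$ of the list, the inequality $u(S,e)\ge1-\sum_{v\in S\cap\mathcal V_e}p_v$ gives

$$
U_0-u(S,T)=U_1-u(S,T')+u(S,O_L\cup O_G)\ge F(S)+\sum_{e\in O_G}\big(1-\varepsilon|\mathcal V_e\cap(z\cup z')|\big).
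$$

Each term of the last sum has mean at least $1-4\varepsilon/b\ge1-y\ge\gamma$. Maximize over the list and take expectations. ∎

**Lemma 7.** *Let $f\in\mathbb R^q$, $\|f\|=q^{-1}\sum_a|f_a|$, and $Y=\sum_af_a(1-px_a)$.*

*(a) If $x=s\mathbf 1_{\{a\}}$ for a uniform $a$, then $\mathbb E|Y|\ge ps\|f\|/4$.*

*(b) If $x$ is the incidence vector of a uniform $s$-subset, then $\mathbb E|Y|\ge p\sqrt s\,\|f\|/4$.*

*Proof.* Let $\bar f$ be the mean of $f$. In both cases $\mathbb EY=(q-ps)\bar f$. Since $q\ge2s$, we get $ps|\bar f|\le\mathbb E|Y|$.

In case (a), $ps\|f-\bar f\|=\mathbb E|Y-\mathbb EY|\le2\mathbb E|Y|$. Adding the two inequalities proves (a).

In case (b), draw distinct indices $a_1,\dots,a_s,a_1',\dots,a_s'$ uniformly. Comparing the two resulting subsets and using (1), we obtain

$$
2\mathbb E|Y|\ge p\,\mathbb E\Big|\sum_i(f_{a_i}-f_{a'_i})\Big|\ge p\sqrt{s/2}\;\mathbb E|f_{a_1}-f_{a'_1}|\ge p\sqrt{s/2}\,\|f-\bar f\|.
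$$

Thus $p\sqrt s\,\|f\|\le(1+2\sqrt2)\,\mathbb E|Y|$, which proves (b). ∎

**Lemma 8.** *For all integers $0\le r<\ell$ and $1\le t\le D$, there is an $r$-list of length $2^t$ with score at least $c_jp^js^{\ell-r/2}\sqrt{tD}$.*

*Proof.* Draw uniform $s$-subsets of the first $r$ layers, independently of each other and of $z,z'$. These subsets are shared by all entries. Partition the groups into $t$ *bundles* according to $g\bmod t$. The list contains all $2^t$ ways of using either $z$ or $z'$ on each bundle.

For fixed $x$, the function $F$ is additive over groups. Its maximum over the list therefore exceeds its average over the list by

$$
\frac12\sum_{\mathcal B}\Big|\sum_a\Psi_{\mathcal B}(a)\prod_i(1-px^i_{a_i})\Big|.
$$

Here $\mathcal B$ ranges over the bundles, and

$$
\Psi_{\mathcal B}(a)=\sum_{g\in\mathcal B,\;g\sim a}\xi_{g,a},\qquad
\xi_{g,a}=p_{z_g}\mathbf 1[(z_g,a)\in T']-p_{z'_g}\mathbf 1[(z'_g,a)\in T'].
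$$

The average of $\bar F$ over the list has expectation zero. Applying Lemma 7 in each layer in turn, we find that the score is at least

$$
\tfrac12\,4^{-\ell}p^\ell s^{\ell-r/2}\,q^{-\ell}\sum_a\sum_{\mathcal B}\mathbb E|\Psi_{\mathcal B}(a)|.\tag{8}
$$

Fix a cell $a$. Its adjacent groups form at most two runs of consecutive integers, so a bundle contains at most $D/t+2\le3D/t$ of them. The variables $\xi_{g,a}$ are symmetric and independent across $g$.

If $(z_g,a)\in T'$ and $z'_g$ has the opposite strength to $z_g$, then $|\xi_{g,a}|\ge\varepsilon/2$, whether or not $(z'_g,a)\in T'$. Consequently,

$$
\mathbb E|\xi_{g,a}|\ge\frac{\varepsilon}{4b}\,\big|\{v\in G_g:(v,a)\in T'\}\big|.
$$

By (7), $|T'|\ge\frac34Dbq^\ell$. Inequality (1) then gives

$$
q^{-\ell}\sum_a\sum_{\mathcal B}\mathbb E|\Psi_{\mathcal B}(a)|\ge\sqrt{\frac t{6D}}\cdot\frac\varepsilon{4b}\cdot\frac{|T'|}{q^\ell}\ge\frac{\varepsilon\sqrt{tD}}{14}.
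$$

Substitute this in (8) and use $\varepsilon\ge p/(10j)$. ∎

**Lemma 9.** *Suppose that $r<\ell$ and $2\le K<b$. Every $r$-list of length $K$ yields an $(r+1)$-list of length between $K$ and $K^{5s}$, with at least half its score.*

*Proof.* Independently of the list, draw a uniform sequence $Q$ of $(K+1)s\le q$ distinct locations in layer $r+1$. Extend every entry by every $s$-subset of $Q$, indexing these subsets by their positions in $Q$. Each new entry is uniformly distributed. The new length is

$$
K\binom{(K+1)s}{s}\le K\big(e(K+1)\big)^s\le K^{5s}.
$$

Fix the old list, the sequence $Q$, and $w'=(a_{r+2},\dots,a_\ell)$. Put $f(\kappa,a)=\bar F(\pi_\kappa,(a,w'))$. Since $F$ is affine in layer $r+1$, the value of $\pi_\kappa$ extended by a subset is the average of $f(\kappa,\cdot)$ over that subset.

Let $\kappa(a)$ maximize $f(\cdot,a)$. Give the pair $(\kappa,a)$, for $a\in Q$, the probability

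$$
\beta(\kappa,a)=\frac1{2|Q|}\Big(\frac1K+\mathbf 1[\kappa=\kappa(a)]\Big).
$$

Conditionally on any $\kappa$, each $a$ has probability at most $(K+1)/|Q|=1/s$. An average with such weights is at most the average of the $s$ largest terms. The maximum over the new list is therefore at least

$$
\sum_{\kappa,a}\beta(\kappa,a)f(\kappa,a)=\frac1{2|Q|}\sum_{a\in Q}\max_\kappa f(\kappa,a)+\frac1{2K|Q|}\sum_{\kappa,a}f(\kappa,a).
$$

In expectation, the first term is half the old score and the second term is zero. ∎

### Proof of Theorem 2

The upper bound follows by applying Theorem 1 to optimal marginals. For the lower bound, it suffices to show that

$$
I(N,k,j,p)\ge c_jp^j\Phi_j(N,k)\tag{9}
$$

for every $j$, because a sum of $d$ terms is at most $d$ times its largest term. We use induction on $j$. Lemma 1 gives the case $j=1$. It also covers $k<j$, since then $\Phi_j(N,k)\le j^j\min\{N,k\}$.

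Assume that $k\ge j\ge2$. Choose integers $0\le r<\ell$ and $1\le t\le D\le s$, and put

$$
\tau=ts^{\ell-1-r},\qquad b=2^{5^j\tau},\qquad A_j=16j^2\,2^{5^j(j+1)}.
$$

Given any plan of size $N_0$, start with the list of Lemma 8 and apply Lemma 9 exactly $\ell-r$ times. Before each application, the length satisfies

$$
\log_2K\le t(5s)^{\ell-1-r}<5^j\tau,
$$

so $K<b$ as required. Lemmas 5 and 6, together with (6), show that the constructed game $\Gamma$ satisfies

$$
I(\Gamma)\ge c_jp^js^{\ell-r/2}\sqrt{tD}=c_jp^js^{j/2}\sqrt{D\tau},\qquad N_0\le Dk^{j-1}A_j^\tau.\tag{10}
$$

By Lemma 1, this lower bound applies to every $N\ge N_0$. Recall that $s\ge k/(2j)$. There are three cases.

1. **$N<A_jk^{j-1}$.** Here
$$
\Phi_j(N,k)\le\min\{N,\sqrt{Nk}\}\le A_j\Phi_{j-1}(N/A_j,k)\le A_j\Phi_{j-1}(N,k),
$$
so (9) follows from the induction hypothesis.

2. **$A_jk^{j-1}\le N\le A_jk^j$.** Take $r=\ell-1$, $t=1$ and $D=\min\{s,\lfloor N/(A_jk^{j-1})\rfloor\}$. Then $\tau=1$, $N_0\le N$ and $D\ge c_jN/k^{j-1}$. By (10), $I(\Gamma)\ge c_jp^j\sqrt{Nk}$, which implies (9).

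3. **$N>A_jk^j$.** Take $D=s$ and $\tau^*=\min\{s^\ell,\ln(N/k^j)/\ln A_j\}\ge1$. Choose $r$ with $s^{\ell-1-r}\le\tau^*\le s^{\ell-r}$, and let $t=\lfloor\tau^*/s^{\ell-1-r}\rfloor$. Then $\tau^*/2\le\tau\le\tau^*$, so $N_0\le N$. By (10),
$$
I(\Gamma)\ge c_jp^j\min\Big\{k^j,\;k^{(j+1)/2}\sqrt{\ln(N/k^j)}\Big\},
$$
which implies (9). ∎

### Proof of Theorem 3

The upper bound follows from Theorem 1 and $I(\Gamma)\le N$.

For the lower bound, if $d<60^4$ or $N<2k$, then $N\le3600k$ and Lemma 1 suffices. Otherwise, let $L$ be the largest power of two with $kL\le N$, so that $2\le L\le\sqrt d$. Let $t$ be the largest power of two not exceeding $\min\{L/2,\frac14\log_2d\}$.

*One block.* Consider a block of $L$ components. Call a subset *mixed* if its density lies in $[1/4,3/4]$. Order the block uniformly at random, split it into consecutive pairs, and split the pairs into $t$ equal bundles. Form $2^t$ monitoring sets by taking, in each bundle, either all first members or all second members. These sets have size $L/2$ and are closed under complementation.

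For a mixed subset $T_0$, the largest intersection with one of these sets has size $|T_0|/2+Z$, where

$$
Z=\frac12\sum_{\mathcal B}\Big|\sum_{(e,e')\in\mathcal B}\big(\mathbf 1[e\in T_0]-\mathbf 1[e'\in T_0]\big)\Big|.
$$

Each pair has exactly one member in $T_0$ with probability at least $3/8$. Thus (1) gives $\mathbb EZ\ge\frac3{32}\sqrt{Lt}$. Sign symmetry and Cauchy–Schwarz give $\mathbb EZ^2\le Lt/8$. By the Paley–Zygmund inequality, $Z\ge\frac3{64}\sqrt{Lt}$ with probability greater than $1/60$.

Take $60L$ independent orderings. Since $2^Le^{-L}<1$, there is an outcome in which every mixed subset attains this bound for some ordering. Fix that outcome. It has at most $60L\,2^t\le60d^{3/4}\le d$ monitoring sets.

*The game.* Take $2k$ disjoint copies of this block, with perfect detection and attack budget $kL$. Against the marginals $\rho\equiv1/2$, the defender detects at most $kL/4$ attacks in expectation.

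Now consider a disclosed plan of size $kL$. In every block, some single detector finds at least half of the attacks.

If the plan is mixed in at least $k$ blocks, then the best detectors of all $2k$ blocks together find at least $kL/2+\frac3{64}k\sqrt{Lt}$ attacks. The best $k$ of them find at least half as many.

Otherwise, consider the deviations of the block densities from $1/2$. They sum to zero, and their positive and negative parts each total at least $k/8$. Either the $k$ largest deviations are all positive, or the $k$ smallest are all nonpositive. In both cases, the $k$ largest sum to at least $k/16$. One detector in each of the corresponding blocks then finds at least $kL/4+kL/32$ attacks in total.

The value of intelligence is therefore at least

$$
\tfrac3{128}\,k\sqrt{Lt}\ge c\min\big\{N,\sqrt{Nk\ln(2d)}\big\}.
$$

Lemma 1 extends this bound from the budget $kL$ to $N$. ∎
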